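# An oracle inequality for learning from approximately sparse gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods for variable selection usually presume that the same few partial derivatives matter everywhere and that all others vanish. We remove both assumptions. Let the regression function be bounded and continuously differentiable on $[0,1]^p$, with gradient bounded in $\ell_1$. Let $\sigma_k$ be the largest $\ell_1$ distance, over the cube, from the gradient to the set of $k$-sparse vectors. For sub-Gaussian noise and every distribution of the predictors, we construct a single estimator whose $L^2$ error is of order at most $\min_k\{\sigma_k+k(\log (2p)/n)^{\gamma/k}\}$, with absolute constants. Lower bounds, valid once $p$ exceeds a multiple of $\log n$, show that the first term is optimal and that the exponent of the second has the right order in $k$. When $\sigma_k\le k^{-\alpha}$, they identify the minimax rate as $(\log(n/\log p))^{-\alpha}$, up to iterated logarithms. Under a lower bound on conditional densities and a bound on pure second derivatives, we obtain corresponding results for uniform gradient estimation and pointwise variable selection. The estimator is not computationally efficient.

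**Keywords:** gradient learning, variable selection, effective dimension reduction, approximate sparsity, metric entropy.

## 1. Introduction

When a response is measured together with thousands of predictors, accurate prediction is possible only if most predictors matter little. It is seldom believable that they do not matter at all, or that the important ones are the same for every individual. A gene may drive the response in one group of patients and have a faint effect in another.

For linear models the cost of faint effects is well understood. The error of an $\ell_1$ method is controlled by the best $k$-term approximation error of the coefficient vector, together with a stochastic term involving $k\log p/n$ [4, 5]. The resulting rates over $\ell_q$ balls are minimax [14]. In a nonlinear model the gradient takes the place of the coefficient vector, and one would like a theory of the same kind.

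Mukherjee and Zhou [13] proposed to learn the gradient directly from data. Ye and Xie [20] added a sparsity penalty and presented their method, sparse gradient learning, as a nonlinear LASSO for problems with large $p$ and small $n$. Their error bound is of order $n^{-\theta/(4(p+2+2\theta))}$, where $\theta$ is the Hölder exponent of the design density. It improves when the data lie on a manifold, but sparsity does not enter it.

If the regression function depends on a fixed small set of variables, the ambient dimension can be removed from the exponent [11, 18], and the conditions for consistent selection are known [6]. Derivative penalties for that model are studied in [16].

Less is available when the important variables change with the point. Ausset, Clémençon and Portier [1] assume that the gradient is sparse at the point of interest, and obtain the rate $n^{-1/(4+p)}$. Tree methods avoid the ambient dimension for functions that are sparse and smooth on each cell of a partition into boxes [10, 17]. There the partition is part of the assumption.

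In this article the only structural assumption is that, at each point of the cube, the gradient is close to some sparse vector. We prove that the best $k$-term approximation error of the gradient enters the risk linearly, as it does in linear models, and that the number of variables enters only through $\log p$. No partition, kernel or modulus of continuity of the gradient is needed. Continuity itself cannot be dropped: the conclusion fails for Lipschitz functions whose gradient has one nonzero entry almost everywhere.

The main step is an approximation theorem. Suppose that the gradient is everywhere within $\eta$ of a $k$-sparse vector. Then the function is uniformly within $4\eta+\varepsilon$ of a function of $(k/\varepsilon)^{O(k)}$ variables, and the whole class has metric entropy at most $(k/\varepsilon)^{O(k)}\log(2p)$ at that accuracy.

This theorem has several relatives. Austin [2], following Friedgut [7], showed that a bound on the $\ell_1$ norm of the gradient gives approximation by functions of few variables in mean under the uniform measure. He also observed that uniform approximation fails under that hypothesis. Rigidity caused by differentiability appears in the work of Bruckner, Petruska, Preiss and Thomson on $u_xu_y=0$ [3], and in Hájek's work on smooth functions on $c_0$ [9].

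Two ideas in our proof come from Boolean complexity. Lemma 1 is an approximate, continuous counterpart of the theorem of Gopalan et al. [8] that a function of low sensitivity is determined by its values on a Hamming ball. The double counting in Section 3 follows the pattern of Razborov's proof of the switching lemma [15].

Section 2 gives the definitions, the estimator and the results. The upper bounds are proved in Section 3. Section 4 contains the examples that give the lower bounds, and Section 5 discusses the remaining gaps.

## 2. Approximately sparse gradients in regression

### 2.1. Basic definitions

Let $X=[0,1]^p$ and write $x=(x^1,\dots,x^p)$. We observe i.i.d. pairs $(x_i,y_i)$, $i=1,\dots,n$, with
$$y_i=f(x_i)+\xi_i,\qquad x_i\sim\rho,\qquad \mathbb E(e^{t\xi_i}\mid x_i)\le e^{t^2/2}\quad(t\in\mathbb R).$$
The distribution $\rho$ on $X$ is unknown. Put
$$R=n/\log(2p).$$
The letters $c,C$ denote positive absolute constants, which may change from line to line.

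For $f\in C^1(X)$ and $k\ge0$ define
$$\sigma_k(f)=\sup_{x\in X}\ \min_{|S|\le k}\ \sum_{j\notin S}|\partial_jf(x)|.$$
The set $S\subset\{1,\dots,p\}$ is chosen after $x$. Clearly $\sigma_{k+l}(f\pm g)\le\sigma_k(f)+\sigma_l(g)$. The number $\sigma_0(f)$ is the Lipschitz constant of $f$ for the $\ell_\infty$ distance, and "Lipschitz" always refers to this distance. We work with the classes
$$\mathcal F=\{f\in C^1(X):\|f\|_\infty\le1,\ \sigma_0(f)\le1\},\qquad \mathcal F_{k,\eta}=\{f\in\mathcal F:\sigma_k(f)\le\eta\}.$$

For example, let $\phi_1,\dots,\phi_N$ be smooth functions of $x^1,\dots,x^{k-1}$ with disjoint supports. Then $f=\sum_v\phi_v\,x^{j_v}$ has $\sigma_k(f)=0$, although it may involve $N+k-1$ variables. Adding any $C^1$ function of all $p$ variables with Lipschitz constant $\eta$ leaves $\sigma_k\le\eta$.

Prediction will require no condition on $\rho$. For uniform estimation we use the following one.

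**(D)** There is $c_\rho\in(0,1]$ such that, for each $j$, the conditional law of $x^j$ given the other coordinates almost surely dominates $c_\rho$ times Lebesgue measure on $[0,1]$.

Condition (D) allows dependent predictors, and it allows the joint density to be exponentially small in $p$.

### 2.2. The approximation theorem and the estimator

An $r$-net of a class is a subset that contains, for each member of the class, a function within uniform distance $r$ of it.

**Theorem 1.** *There is an absolute constant $C_0\ge4$ such that the following hold for all $p,k\ge1$, $\eta\ge0$ and $0<\varepsilon\le1/2$.*

*(i) The class $\mathcal F_{k,\eta}$ has a $(4\eta+\varepsilon)$-net $\mathcal N$ with*
$$\log|\mathcal N|\le(k/\varepsilon)^{C_0k}\log(2p).$$

*(ii) Every $f\in\mathcal F_{k,\eta}$ is within uniform distance $4\eta+\varepsilon$ of a function obtained from $f$ by fixing all but at most $(k/\varepsilon)^{C_0k}$ variables.*

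*(iii) If $\rho$ satisfies (D) and $g$ is the difference of two members of $\mathcal F_{k,\eta}$, then*
$$\rho\{x:|g(x)|\ge\|g\|_\infty-4\eta-\varepsilon\}\ge(c_\rho\varepsilon/k)^{C_0k}.$$

The estimator tests the elements of these nets on sets where two of them differ, in the manner of Yatracos [19]. It then selects the most accurate model that is not rejected, in the manner of Lepski [12].

Put $\gamma=1/(8C_0)$ and $\varepsilon_k=kR^{-\gamma/k}$, so that $(k/\varepsilon_k)^{C_0k}=R^{1/8}$. Call $k$ *admissible* if $\varepsilon_k\le1/2$.

1. For each admissible $k$ and each $\eta=l\varepsilon_k$, $l=1,\dots,\lceil1/\varepsilon_k\rceil$, take the net of Theorem 1(i) with $\varepsilon=\varepsilon_k$. Give each element $g$ the radius $r(g)=4\eta+2\varepsilon_k$. Let $\mathcal G$ be the disjoint union of these nets.
2. For $g,g'\in\mathcal G$ let $A_{g,g'}=\{x:g(x)-g'(x)>r(g)+r(g')\}$. Call such a set *large* if it contains at least $nR^{-1/4}/2$ sample points.
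3. Accept $g$ if, on every large set, the average of the residuals $y_i-g(x_i)$ has absolute value at most $r(g)$.
4. Let $\hat f$ be an accepted element of smallest radius. If there is none, put $\hat f=0$.

The construction uses only the data, $n$ and $p$.

### 2.3. Error analysis

Define
$$\delta_n(f)=\min_{k\ge1}\left\{\sigma_k(f)+k\left(\frac{\log(2p)}{n}\right)^{\gamma/k}\right\}.$$

**Theorem 2.** *There is an absolute constant $R_0$ with the following property. If $R\ge R_0$, then for every $f\in\mathcal F$ and every $\rho$, with confidence $1-1/R$,*
$$\|\hat f-f\|_{L^2_\rho}\le24\,\delta_n(f).$$
*If $\rho$ satisfies (D), then on the same event $\|\hat f-f\|_\infty\le30\,\delta_n(f)/c_\rho$.*

Thus accuracy of order $\varepsilon$ is reached from $(k/\varepsilon)^{O(k)}\log(2p)$ observations, where $k$ is any integer with $\sigma_k(f)\le\varepsilon$.

To assess this bound, fix a nonincreasing sequence $a=(a_k)_{k\ge1}$ in $[0,1]$ and let
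$$\mathcal F(a)=\{f\in\mathcal F:\sigma_k(f)\le a_k\text{ for all }k\ge1\}.$$
For standard Gaussian noise independent of the predictors, the minimax risk over all designs is
$$\mathcal R(a)=\inf_{\tilde f}\ \sup_{\rho}\ \sup_{f\in\mathcal F(a)}\mathbb E\|\tilde f-f\|_{L^2_\rho}.$$

**Theorem 3.** *If $R\ge R_0$ and $p\ge2\log R+32$, then*
$$c\max_{1\le d\le\lceil\log R\rceil}a_dR^{-1/d}\ \le\ \mathcal R(a)\ \le\ C\min_{k\ge1}\{a_k+kR^{-\gamma/k}\}.\tag{1}$$
*In particular, the following hold.*

*(i) For the class $\mathcal F_{k,\eta}$, with $2\le k\le\log R$ and $0\le\eta\le1$,*
$$c\,(\eta+R^{-1/(k-1)})\le\mathcal R\le C\,(\eta+kR^{-\gamma/k}).$$

*(ii) For $a_k=k^{-\alpha}$ with $\alpha>0$, there are positive constants depending only on $\alpha$ such that*
$$c_\alpha\left(\frac1{\log R}\right)^{\alpha}\le\mathcal R(a)\le C_\alpha\left(\frac{\log\log R}{\log R}\right)^{\alpha}.$$

*(iii) For $a_k=e^{-k}$,*
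$$c\,e^{-C\sqrt{\log R}}\le\mathcal R(a)\le C\,e^{-c\sqrt{\log R}}.$$

**Remark 1.** Let $0<q<1$. If $\|\nabla f(x)\|_q\le1$ for all $x$, then $\sigma_k(f)\le k^{-(1/q-1)}$. Part (ii) is therefore the nonlinear counterpart of regression over $\ell_q$ balls. Taking $a_k\equiv1$ in (1) shows that an $\ell_1$ bound alone does not give uniform consistency.

**Remark 2.** Continuity of the gradient is essential. Consider
$$\sum_{v\in\{0,1\}^p}\pm\left(\tfrac12-\|x-v\|_\infty\right)_+ .$$
These functions are 1-Lipschitz, and their gradients have at most one nonzero entry almost everywhere. Yet their signs at the $2^p$ vertices are arbitrary. They cannot be learned under the uniform law on the vertices when $2^p\ge2n$.

### 2.4. Variable selection and effective dimension reduction

Estimating derivatives requires some further smoothness. We use the following condition.

**(S)** For each $j$, the function $\partial_jf$ is 1-Lipschitz in the single variable $x^j$.

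For $0<h\le1/2$ let $D_j^hg(x)=\{g(x+h'e_j)-g(x)\}/h'$, where $h'=h$ if $x^j\le1/2$ and $h'=-h$ otherwise. A rule $x\mapsto\hat S(x)$ *selects at level $\tau$* if
$$\{j:|\partial_jf(x)|>\tau\}\subset\hat S(x)\subset\{j:\partial_jf(x)\ne0\}\qquad\text{for all }x\in X.$$

**Theorem 4.** *Let $R\ge R_0$.*

*(i) Assume (D) and (S), and let $f\in\mathcal F$ satisfy $\delta_n(f)\le\delta\le1/4$. Put $h=\sqrt\delta$ and $t=61\sqrt\delta/c_\rho$. With confidence $1-1/R$,*
$$\max_j\|D_j^h\hat f-\partial_jf\|_\infty\le t.$$
*On this event the rule $\hat S(x)=\{j:|D^h_j\hat f(x)|>2t\}$ selects at level $3t$ and has $|\hat S(x)|\le1/t$.*

*(ii) Let $\rho$ be uniform, let the noise be independent standard Gaussian, and let $p\ge2\log R+32$. Suppose that $b=a_{\lceil\log R\rceil+1}>0$. Over the members of $\mathcal F(a)$ satisfying (S), each of the following tasks has worst-case failure probability at least $1/2$ for every procedure:*

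- *estimating $f$ uniformly to accuracy $cb$;*
- *estimating $\partial_1f$ uniformly to accuracy $c\sqrt b$;*
- *selecting at level $c\sqrt b$.*

For $a_k=k^{-\alpha}$, the optimal uniform rate for the gradient and the smallest attainable selection level are therefore both $(\log R)^{-\alpha/2}$, up to a factor $(\log\log R)^{\alpha/2}$.

The sparsity may also be relative to unknown directions with sparse loadings. Their number need not be bounded.

**Theorem 5.** *Let $f(x)=g(\ell_1(x),\dots,\ell_P(x))$. Here $g$ belongs to the class $\mathcal F$ on $[0,1]^P$, and each $\ell_i:X\to[0,1]$ is affine and involves at most $s$ variables, $1\le s\le p$. Put $R_s=n/(s\log(2p))$. There are an absolute constant $\gamma'>0$ and an estimator, depending only on the data, $n$, $p$ and $s$, such that for $R_s\ge R_0$ and every $\rho$, with confidence $1-1/R_s$,*
$$\|\hat f-f\|_{L^2_\rho}\le C\min_{k\ge1}\{\sigma_k(g)+kR_s^{-\gamma'/k}\}.$$

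## 3. Convergence analysis

The proof of Theorem 1 has two parts. First we show that two members of $\mathcal F_{k,\eta}$ are close everywhere if they are close on all $4k$-dimensional coordinate planes through any one point. There are about $p^{4k}$ such planes, which is too many. We then show that, for a typical base point, each function singles out only $(k/\varepsilon)^{O(k)}$ of them, and that these suffice.

For $o\in X$ and $W\subset\{1,\dots,p\}$ write
$$X_W(o)=\{x\in X:x^j=o^j\text{ for }j\notin W\}.$$
Let $\|z-o\|_0$ be the number of coordinates in which $z$ and $o$ differ.

### 3.1. Comparative analysis

The first lemma is the only place where continuity of the gradient is used.

**Lemma 1.** *Let $g\in C^1(X)$ and $K\ge1$. For all $x,o\in X$ there is $z\in X$ with*
$$\|z-o\|_0\le2K,\qquad|g(z)-g(x)|\le2\sigma_K(g).$$

*Proof.* Let $\omega(t)=\sup\{\|\nabla g(u)-\nabla g(v)\|_1:\|u-v\|_\infty\le t\}$. It tends to zero with $t$.

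Fix an integer $N$. Starting from $x$, make $2N$ steps as follows. At the current point $u$, choose a set $S$ with $|S|\le K$ and $\sum_{j\notin S}|\partial_jg(u)|\le\sigma_K(g)$. The coordinates in $S$ wait. Every other coordinate moves toward $o^j$ by $\min(1/N,|u^j-o^j|)$.

One step changes $g$ by at most $\{\sigma_K(g)+\omega(1/N)\}/N$. So the final point $z_N$ satisfies
$$|g(z_N)-g(x)|\le2\sigma_K(g)+2\omega(1/N).$$

A coordinate that has not reached $o^j$ must have waited more than $N$ times. The total number of waits is at most $2NK$. Hence $\|z_N-o\|_0\le2K$. The set of such points is compact, and any limit point of $(z_N)$ has the required properties. ∎

Until the end of Section 3.3, fix $k$, $\eta$ and $0<\varepsilon\le1/2$. Fix also a smooth probability density $\kappa$ supported in $[-1,1]$, and put
$$A=\max\{1,\|\kappa'\|_1,\|\kappa''\|_1^{1/2}\},\qquad m=4k,\qquad M=\lceil16Ak/\varepsilon\rceil .$$
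Then $M\ge16$ and $m/M\le\varepsilon/4$.

Given $f\in\mathcal F$, let $\bar f$ be its composition with the coordinatewise projection of $\mathbb R^p$ onto $X$. This function is 1-Lipschitz. Define the smoothed function
$$F(x)=\int\bar f(x+\varepsilon u)\prod_{j=1}^p\kappa(u^j)\,du .$$
Then $|F|\le1$, and $|F-f|\le\varepsilon$ on $X$.

Putting the derivatives on the kernel shows that $F$, $\partial_jF$ and $\partial_i\partial_jF$ are Lipschitz with constants $1$, $A/\varepsilon$ and $(A/\varepsilon)^2$. Hence, at every point,
$$\|\nabla F\|_1\le1,\qquad\|\nabla\partial_jF\|_1\le M,\qquad\|\nabla\partial_i\partial_jF\|_1\le M^2.\tag{2}$$

Smoothing may destroy the sparsity of the gradient. The conclusion of Lemma 1 concerns only function values, however, and so it survives.

**Lemma 2.** *Let $g,G\in C^1(X)$ satisfy $\sigma_{2k}(g)\le2\eta$ and $\|G-g\|_\infty\le2\varepsilon$. For every $o\in X$ there is $z\in X$ such that $\|z-o\|_0\le m$,*
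$$|G(z)|\ge\|g\|_\infty-4\eta-3\varepsilon,$$
*and $|\partial_jG(z)|\ge2/M$ whenever $z^j\ne o^j$.*

*Proof.* Changing both signs if necessary, assume that $\|g\|_\infty=\max g$. Lemma 1 with $K=2k$ gives a set $W$ with $|W|\le m$ and a point $z_0\in X_W(o)$ with $G(z_0)\ge\|g\|_\infty-4\eta-2\varepsilon$.

Let $z$ maximize $G(x)-(2/M)\|x-o\|_1$ over $X_W(o)$. Then $G(z)\ge G(z_0)-2m/M\ge G(z_0)-\varepsilon$. If $z^j\ne o^j$, it is feasible to move $z^j$ toward $o^j$. Maximality therefore gives $\operatorname{sign}(z^j-o^j)\,\partial_jG(z)\ge2/M$. ∎

### 3.2. Counting the active sets

Let $\mathcal A_f(o)$ be the family of sets $B$ with $|B|\le m$ for which there is $z\in X$ with
$$\|z-o\|_0\le m\qquad\text{and}\qquad|\partial_jF(z)|\ge1/M\quad\text{for all }j\in B.\tag{3}$$
The family contains the empty set. Put $N=8M^5$ and $\Gamma=\{1/N,2/N,\dots,1\}^p$.

**Lemma 3.** *For every $f\in\mathcal F$,*
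$$\frac1{|\Gamma|}\sum_{o\in\Gamma}|\mathcal A_f(o)|\le M^{14m}.$$

*Proof.* We assign to each pair $(o,B)$ a point $u\in\Gamma$ from which the pair can be recovered in few ways. For $u\in\Gamma$ let
$$S(u)=\Big\{j:|\partial_jF(u)|\ge\frac1{4M}\Big\},\qquad T(u)=\Big\{i:|\partial_i\partial_jF(u)|\ge\frac1{8M^3}\text{ for some }j\in S(u)\Big\}.$$
By (2), $|S(u)|\le4M$ and $|T(u)|\le4M\cdot8M^4=32M^5$.

Fix $o\in\Gamma$ and $B\in\mathcal A_f(o)$. Choose $z$ as in (3), and let $W$ be the support of $z-o$. Let $w$ minimize
$$\Psi(x)=\sum_{j\in B}\big(\partial_jF(x)-\partial_jF(z)\big)^2+\frac1{4M^3}\|x-o\|_1$$
over $X_W(o)$. Since $\Psi(w)\le\Psi(z)\le m/(4M^3)\le1/(4M^2)$, we have
$$|\partial_jF(w)-\partial_jF(z)|\le\frac1{2M},\qquad|\partial_jF(w)|\ge\frac1{2M}\qquad(j\in B).\tag{4}$$

Let $V\subset W$ be the support of $w-o$, and let $i\in V$. Moving $w^i$ toward $o^i$ cannot decrease $\Psi$. Together with (4) and $|B|\le M$, this gives
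$$\frac1{4M^3}\le\sum_{j\in B}2\,|\partial_jF(w)-\partial_jF(z)|\,|\partial_i\partial_jF(w)|\le\max_{j\in B}|\partial_i\partial_jF(w)|.\tag{5}$$

Round the coordinates of $w$ in $V$ to the grid, leaving the others unchanged. This gives $u\in\Gamma$ with $\|u-w\|_\infty\le1/N$. By (2), the rounding changes first derivatives by at most $M/N\le1/(4M)$. It changes second derivatives by at most $M^2/N=1/(8M^3)$.

It follows from (4) and (5) that $B\subset S(u)$ and $V\subset T(u)$. Thus $o$ differs from $u$ in at most $m$ coordinates, all of them in $T(u)$.

Given $u$, there are at most $(1+4M)^m$ possibilities for $B$ and at most $(1+32M^5N)^m$ possibilities for $o$. Finally,
$$(1+4M)(1+256M^{10})\le1285M^{11}\le M^{14}.$$
Summing over $u\in\Gamma$ proves the lemma. ∎

### 3.3. Approximation error estimation

**Proof of Theorem 1(i).** Let $\mathcal P\subset\mathcal F_{k,\eta}$ be a finite set whose pairwise uniform distances exceed $4\eta+5\varepsilon$. Put $Q=2M^{14m}$.

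By Lemma 3 and Markov's inequality, each $f$ satisfies $|\mathcal A_f(o)|\le Q$ for at least half of the points $o\in\Gamma$. So there is one $o$ for which this holds for at least half of the members of $\mathcal P$. Fix this $o$, and call these members $\mathcal P'$.

Attach to each $f\in\mathcal P'$ a code with two parts:

- the family $\mathcal A_f(o)$;
- for all $B,B'\in\mathcal A_f(o)$, the integers $\lfloor F(x)/\varepsilon\rfloor$ at the points $x\in X_{B\cup B'}(o)$ whose coordinates in $B\cup B'$ lie in $\{1/M,\dots,1\}$.

Suppose that $f_1,f_2\in\mathcal P'$ have the same code. Let $F_1,F_2$ be their smoothed versions, and apply Lemma 2 to $g=f_1-f_2$ and $G=F_1-F_2$. Let $z$ be the resulting point and $W$ the support of $z-o$. Put
$$B_l=\{j\in W:|\partial_jF_l(z)|\ge1/M\},\qquad l=1,2.$$
Then $W=B_1\cup B_2$ and $B_l\in\mathcal A_{f_l}(o)$. The two families coincide, so $X_W(o)$ is one of the recorded planes.

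The point $z$ is therefore within $1/M$ of a recorded point, where $|G|<\varepsilon$. Since $G$ is 2-Lipschitz, $|G(z)|\le\varepsilon+2/M\le2\varepsilon$. Lemma 2 now gives $\|f_1-f_2\|_\infty\le4\eta+5\varepsilon$, and so $f_1=f_2$.

It remains to count the codes. There are at most $(p+1)^{mQ}$ families. For each family there are at most $Q^2M^{2m}$ recorded integers, and each takes at most $2/\varepsilon+2\le M$ values. Hence
$$\log|\mathcal P|\le\log2+mQ\log(p+1)+Q^2M^{2m}\log M\le M^{31m}\log(2p).$$
A maximal set $\mathcal P$ is a $(4\eta+5\varepsilon)$-net.

Now replace $\varepsilon$ by $\varepsilon/6$. The new value of $M$ is at most $97Ak/\varepsilon$. Since $k/\varepsilon\ge2$, it is bounded by an absolute power of $k/\varepsilon$. This proves (i). The same substitution will finish the proofs of (ii) and (iii). ∎

**Proof of Theorem 1(ii).** By Lemma 3, choose $o$ with $|\mathcal A_f(o)|\le M^{14m}$. Let $J$ be the union of the sets in this family, so that $|J|\le mM^{14m}$.

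Let $f_J$ and $F_J$ be obtained from $f$ and $F$ by fixing $x^j=o^j$ for $j\notin J$. Then $f_J\in\mathcal F_{k,\eta}$ and $\|F_J-f_J\|_\infty\le\varepsilon$. Apply Lemma 2 to $g=f-f_J$ and $G=F-F_J$.

If $z^j\ne o^j$ for some $j\notin J$, then $|\partial_jF(z)|=|\partial_jG(z)|\ge2/M$. This gives $\{j\}\in\mathcal A_f(o)$, contrary to $j\notin J$. Hence $z\in X_J(o)$ and $G(z)=0$. It follows that $\|f-f_J\|_\infty\le4\eta+3\varepsilon$. ∎

**Proof of Theorem 1(iii).** Let $g=f_1-f_2$ and $G=F_1-F_2$. Partition $[0,1]$ into intervals of length $\Delta=1/(2M^2)$. For $|W|\le m$, a *$W$-cell* $I$ is a subset of $X$ specified by one such interval for each coordinate in $W$.

Let $O_{W,I}$ be the set of $o\in X$ such that every $x\in X_W(o)\cap I$ satisfies
$$|G(x)|\ge\|g\|_\infty-4\eta-4\varepsilon,\qquad|\partial_jG(x)|\ge1/M\quad(j\in W).\tag{6}$$
This set is closed, and membership in it does not depend on the coordinates in $W$.

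The sets $O_{W,I}$ cover $X$. Indeed, given $o$, take $z$ from Lemma 2. Let $W$ be the support of $z-o$, and let $I$ be the $W$-cell containing $z$. On $X_W(o)\cap I$, the function $G$ differs from $G(z)$ by at most $2\Delta\le\varepsilon$. Each $\partial_jG$ differs from $\partial_jG(z)$ by at most $2M\Delta=1/M$. So $o\in O_{W,I}$.

Applying (D) to the coordinates of $W$ one at a time gives
$$\rho(O_{W,I}\cap I)\ge(c_\rho\Delta)^m\rho(O_{W,I}).$$

A point $x\in O_{W,I}\cap I$ itself satisfies (6). Since $\|\nabla G(x)\|_1\le2$, at most $2M$ indices have $|\partial_jG(x)|\ge1/M$. Also, $x$ and $W$ determine $I$. So each $x$ belongs to at most $(1+2M)^m$ of the sets $O_{W,I}\cap I$. Summing over $W$ and $I$, we obtain
$$\rho\{|g|\ge\|g\|_\infty-4\eta-6\varepsilon\}\ge\left(\frac{c_\rho}{2M^2(1+2M)}\right)^m\ge(c_\rho M^{-4})^m.$$
Replacing $\varepsilon$ by $\varepsilon/6$ completes the proof. ∎

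### 3.4. Sample error estimation

Put $\mu=R^{-1/4}$. Note that $\varepsilon_k\ge R^{-1/8}$ for all $k$.

**Lemma 4.** *If $R_0$ is large enough and $R\ge R_0$, then with confidence $1-1/R$ the following hold for all $g,g'\in\mathcal G$.*

*(a) If $\rho(A_{g,g'})\ge\mu$, then $A_{g,g'}$ is large.*

*(b) If $A_{g,g'}$ is large, the average of the $\xi_i$ over its sample points has absolute value at most $R^{-1/8}$.*

*Proof.* An admissible $k$ satisfies $2^k\le R^\gamma$, and it comes with at most $\lceil R^{1/8}\rceil$ values of $\eta$. By Theorem 1(i), $\log|\mathcal G|\le R^{1/4}\log(2p)$ for large $R$.

For a fixed set, the Chernoff bound shows that (a) fails with probability at most $e^{-n\mu/8}$. Conditionally on the $x_i$, (b) fails with probability at most $2e^{-n\mu R^{-1/4}/4}$. The sum of these bounds is at most $3(2p)^{-\sqrt R/8}$. A union bound over the $|\mathcal G|^2$ sets gives $3(2p)^{2R^{1/4}-\sqrt R/8}$, which is at most $1/R$ for large $R$. ∎

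### 3.5. Convergence rate

**Proof of Theorem 2.** Let $k$ attain $\delta_n(f)$. If $k$ is not admissible, then $\delta_n(f)>1/2$, and both bounds follow from $\|\hat f-f\|_\infty\le2$.

Otherwise, let $\eta$ be the smallest positive multiple of $\varepsilon_k$ with $\eta\ge\sigma_k(f)$. Let $g$ be an element of the corresponding net with $\|g-f\|_\infty\le4\eta+\varepsilon_k$. Its radius satisfies
$$r:=r(g)\le4\sigma_k(f)+6\varepsilon_k\le6\delta_n(f).$$

Work on the event of Lemma 4. By (b), $g$ is accepted, so $r(\hat f)\le r$. As both $g$ and $\hat f$ are accepted, the sample average of $\hat f-g$ on any large set has absolute value at most $r(\hat f)+r(g)$. Hence neither $A_{\hat f,g}$ nor $A_{g,\hat f}$ is large. By (a),
$$\rho\{|\hat f-g|>2r\}<2\mu.\tag{7}$$
Since $|\hat f-g|\le2$ and $\mu\le\varepsilon_k^2\le r^2/4$,
$$\|\hat f-f\|_{L^2_\rho}\le r+(4r^2+8\mu)^{1/2}\le4r\le24\,\delta_n(f).$$

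Now assume (D). Let $(k',\eta')$ be the parameters of the net containing $\hat f$. Put $\bar k=\max(k,k')$ and $\bar\eta=\max(\eta,\eta')$. Both $g$ and $\hat f$ belong to $\mathcal F_{\bar k,\bar\eta}$. Moreover $4\bar\eta\le r$ and $2\varepsilon_{\bar k}\le r$.

Put $\varepsilon=\varepsilon_{\bar k}/c_\rho$. If $\varepsilon>1/2$, then $r/c_\rho>1$ and the uniform bound is trivial. Otherwise Theorem 1(iii) gives
$$\rho\{|\hat f-g|\ge\|\hat f-g\|_\infty-4\bar\eta-\varepsilon\}\ge R^{-1/8}>2\mu,$$
provided $R_0>256$. Comparison with (7) yields $\|\hat f-g\|_\infty\le2r+4\bar\eta+\varepsilon$. Therefore $\|\hat f-f\|_\infty\le5r/c_\rho\le30\,\delta_n(f)/c_\rho$. ∎

**Proof of Theorem 4(i).** By (S), $|D_j^hf-\partial_jf|\le h/2$. On the event of Theorem 2, $|D_j^h(\hat f-f)|\le60\delta/(c_\rho h)$. The sum is at most $t$.

Every $j$ with $|\partial_jf(x)|>3t$ is then selected, and every selected $j$ has $|\partial_jf(x)|>t$. The bound on $|\hat S(x)|$ follows from $\|\nabla f(x)\|_1\le1$. ∎

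**Proof of Theorem 5.** Fix $k,\eta,\varepsilon$ and put $J=\lceil(k/\varepsilon)^{C_0k}\rceil$. Suppose that $\sigma_k(g)\le\eta$.

By Theorem 1(ii), at a cost of $4\eta+\varepsilon$ we may replace $g$ by a member of $\mathcal F_{k,\eta}$ on $[0,1]^J$, adding dummy variables if necessary. By Theorem 1(i), at the same further cost we may take that member from a set of logarithmic size at most $J\log(2J)$.

An affine map from $X$ to $[0,1]$ has all its coefficients in $[-1,1]$. The allowed maps therefore have an $\varepsilon$-net of size at most $p^s\{3(s+1)/\varepsilon\}^{s+1}$. Replacing each of the $J$ retained maps by an element of this net costs at most $\varepsilon$ in total, because the outer function is 1-Lipschitz.

We obtain a set of functions, bounded by one, that approximates every such $f$ within $8\eta+3\varepsilon$. Its logarithmic size is at most $(k/\varepsilon)^{C_1k}s\log(2p)$ for an absolute constant $C_1$.

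Use these sets in the estimator, with $R_s$ in place of $R$, with $\gamma'=1/(8C_1)$ in place of $\gamma$, and with radii $8\eta+4\varepsilon_k$. Lemma 4 holds with $s\log(2p)$ in place of $\log(2p)$. The $L^2$ part of the proof of Theorem 2 used only that lemma and the boundedness and accuracy of the nets, so it applies with the new radii. ∎

## 4. Examples and lower bounds

We use Fano's inequality in the following form. If $H\ge16$ distributions have pairwise Kullback–Leibler divergences at most $\frac14\log H$, then every test errs with probability at least $1/2$ under one of them.

We also use the fact that a Euclidean ball of radius $t\sqrt d$ in $\mathbb R^d$ has volume at most $(t\sqrt{2\pi e})^d$.

Fix a smooth $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=1$, $\phi=0$ on $[1,\infty)$ and $|\phi'|\le2$. For $v\in[0,1]^d$ put
$$\phi_{v,t}(u)=\phi\left(\frac{\|u-v\|_2^2}{dt^2}\right).$$
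This function vanishes outside the open ball of radius $t\sqrt d$ about $v$. Inside that ball $\|u-v\|_1\le td$, and so
$$\|\nabla\phi_{v,t}\|_1\le4/t.\tag{8}$$

### 4.1. Many regions, each with its own variable

**Proof of Theorem 3.** The upper bound in (1) follows from Theorem 2. The exceptional event contributes at most $2/R\le2\delta_n(f)$ to the risk.

For the lower bound, fix $d\le\lceil\log R\rceil$ with $b=a_d>0$, and put $t=R^{-1/d}/9$. Let $\mathcal V\subset[0,1]^d$ be a maximal set with pairwise Euclidean distances at least $2t\sqrt d$. By the volume bound, $N:=|\mathcal V|\ge(9t)^{-d}=R$.

For $\omega\in\{d+1,\dots,p\}^{\mathcal V}$ define
$$f_\omega(x)=\frac{bt}5\sum_{v\in\mathcal V}\phi_{v,t}(x^1,\dots,x^d)\,x^{\omega_v},$$
where $x^{\omega_v}$ is the coordinate with index $\omega_v$. At each point at most one term has a nonzero value or gradient. By (8), $\sigma_0(f_\omega)\le b$, and clearly $\sigma_{d+1}(f_\omega)=0$. Since $a$ is nonincreasing, $f_\omega\in\mathcal F(a)$.

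Let $\rho$ make $(x^1,\dots,x^d)$ uniform on $\mathcal V$, with the remaining coordinates independent and uniform on $[0,1]$. Then
$$\|f_\omega-f_{\omega'}\|^2_{L^2_\rho}=\frac{b^2t^2}{150}\cdot\frac{\#\{v:\omega_v\ne\omega'_v\}}N .$$

The alphabet has size $L=p-d\ge p/2\ge16$. A Hamming ball of radius $N/4$ has at most $2^NL^{N/4}\le L^{N/2}$ elements. So we can choose $H\ge L^{N/2}$ words with pairwise Hamming distances at least $N/4$. Then
$$\log H\ge\tfrac R2\log(p/2)\ge n/4.$$

The corresponding functions are at mutual distance at least $cbt$. The divergences equal $\frac n2\|f_\omega-f_{\omega'}\|^2_{L^2_\rho}$, which is at most $n/16$. Fano's inequality gives $\mathcal R(a)\ge cbt$, and this proves (1).

The three special cases follow by choosing $d$ and $k$.

- For (i), take $a_j=1$ for $j<k$ and $a_j=\eta$ for $j\ge k$. Use $d=k-1$ and $d=\lceil\log R\rceil$ in the lower bound.
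- For (ii), use $d=\lceil\log R\rceil$ and $k=\lfloor\gamma\log R/\{(\alpha+1)\log\log R\}\rfloor$. Then $kR^{-\gamma/k}\le(\log R)^{-\alpha}$. If this $k$ is zero, $R$ is bounded in terms of $\alpha$ and the upper bound is trivial.
- For (iii), use $d=k=\lceil\sqrt{\log R}\,\rceil$. ∎

### 4.2. A weak interaction in a rarely visited region

**Proof of Theorem 4(ii).** Let $d=\lceil\log R\rceil$, so that $b=a_{d+1}$. Let $v$ be the center of $[0,1]^d$ and put $\psi=\phi_{v,1/12}$. Since $\sqrt{2\pi e}/12<1/e$, the support of $\psi$ has volume at most $e^{-d}\le1/R$.

For $l=d+2,\dots,p$ and a small absolute constant $c_1$, define
$$f_l(x)=c_1\,b\,\sin\!\big(x^1/\sqrt b\big)\,\psi(x^2,\dots,x^{d+1})\,x^l .$$
We have $|\partial_1f_l|\le c_1\sqrt b$. By (8), the other partial derivatives have total absolute value at most $49c_1b$. All pure second derivatives are bounded by $Cc_1$.

For small $c_1$, therefore, $f_l$ belongs to $\mathcal F$ and satisfies (S). Moreover $\sigma_1(f_l)\le b$ and $\sigma_{d+2}(f_l)=0$. Hence $f_l\in\mathcal F(a)$.

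There are $H=p-d-1\ge p/2\ge16$ hypotheses. Their pairwise divergences are at most
$$\frac n2\cdot\frac{c_1^2b^2}R\le\frac{c_1^2}2\log(2p)\le\frac14\log H.$$
By Fano's inequality, every procedure for identifying $l$ has worst-case error probability at least $1/2$.

Each of the three tasks would identify $l$. To see this, let $l\ne l'$, and take a point with $(x^2,\dots,x^{d+1})=v$, $x^l=1$ and $x^{l'}=0$. If $x^1=\sqrt b$, the values of $f_l$ and $f_{l'}$ differ by $c_1b\sin1$. If $x^1=0$, then $\partial_1f_l=c_1\sqrt b$ and $\partial_1f_{l'}=0$. For small $c$, no output can thus be correct for two different hypotheses. ∎

## 5. Discussion

Approximate sparsity of the gradient is by itself enough for nonlinear regression with $\log p=o(n)$. The important variables may change from point to point, the others need not be irrelevant, and for prediction the design is arbitrary. The price of the neglected partial derivatives is their total absolute size, up to an absolute constant.

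Two quantitative gaps remain. We have not determined the best constant $\gamma$, and the value given by our proof is very small. For polynomially decaying $\sigma_k$, the upper and lower bounds differ by a power of $\log\log R$.

The results describe what is statistically possible. Our estimator searches through large nets, and we make no claim that the convex program of [20] attains these bounds. Finding a practical algorithm that does so under further assumptions is a natural next problem.

Finally, the hypothesis on the gradient is imposed on the whole cube, because the paths in Lemma 1 may leave the support of $\rho$. The data may lie on a manifold, but sparsity assumed only along that manifold is not covered.
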